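\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pg}{\textsf{PGR}}
\newcommand{\cs}{c_{\mathrm{set}}}
\newcommand{\ci}{c_{\mathrm{int}}}

\begin{document}

\title{Decoding Projective Geometry Response\\ via Normalization at Opposite Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the reconstruction theorem for \textsf{ProjectiveGeometryResponse} (\pg), the locally private frequency estimation scheme of Feldman, Nelson, Nguyen and Talwar (2022). The theorem says that on a projective space with $K=(q^t-1)/(q-1)$ points, the server can compute its estimate in $O(Ktq)$ time and $O(K)$ memory. We scale messages so that their \emph{first} coordinate is $0$ or $1$, and inputs so that their \emph{last} coordinate is $0$ or $1$. After this, the plain coordinate-by-coordinate computation already meets both bounds. It applies one update rule to a rectangular array, and counts are only ever added. The same argument removes the factor $q$ in running time that the original theorem loses when the universe size is rounded up. We include short proofs of the privacy, error and communication guarantees, so the analysis of \pg{} is self-contained.
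\end{abstract}

\section{Introduction}

In locally private frequency estimation, each of $n$ users holds one of $k$ possible inputs, and a server wants the histogram $x\in\mathbb{R}^k$ of these inputs. Every user sends one independently randomized message. The scheme is \emph{$\eps$-differentially private} if changing a user's input changes the probability of each message by a factor of at most $e^\eps$. From the messages the server forms an estimate $\tilde x$. Schemes are compared by their mean squared error $\frac1k\E\|x-\tilde x\|_2^2$, their message length, and the time and memory used by the server.

The \pg{} scheme of Feldman, Nelson, Nguyen and Talwar \cite{FNNT22} has short messages and essentially the error of the optimal \textsf{SubsetSelection} scheme \cite{YB18}. Its inputs and messages are among the $K=(q^t-1)/(q-1)$ points of the projective space of $\F_q^t$, where $q$ is near $e^\eps+1$. For each input $v$, the server needs the number $Y(v)$ of messages orthogonal to $v$. These are up to $K$ sums of about $K/q$ terms each. The main theorem of \cite{FNNT22} computes them all in $O(Ktq)$ time and $O(K)$ memory.

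\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|p{7.4cm}|}
\hline
\textbf{method} & \textbf{operations} & \textbf{ingredients}\\
\hline
dynamic program \cite{FNNT22} & $Ktq$ & table over canonical prefixes, two recurrences, a count of each level, rescaling inside the recurrence, constant-time field division\\
\hline
cyclic convolution \cite{PNL24} & $K\log K$ & the field $\F_{q^t}$, a Singer cycle and the relabeling it induces, fast convolution of length $K$\\
\hline
this note & $Ktq$ & one update rule on $4q^{t-1}$ integer counters\\
\hline
\end{tabular}
\caption{Ways to compute all the sums $Y(v)$. Operation counts are asymptotic.}
\label{tab:proofs}
\end{table}

The difficulty lies in one factor of $q$. It is natural to trade the coordinates of a message $u$ for those of an input $v$ one at a time, as in Yates's algorithm \cite{Yat37}. One then keeps a counter for every triple consisting of a prefix of $u$, the complementary suffix of $v$, and a partial inner product. In \cite{FNNT22}, both vectors are \emph{canonical}, meaning that their first nonzero coordinate is $1$. This restricts the prefixes of $u$, at the price of a case distinction. It does not restrict the suffixes of $v$, so the time and memory first obtained are $O(Ktq^2)$ and $O(Kq)$. A second stage of that proof recovers the factor $q$. It identifies table entries that differ by a scalar, rescales the arguments of the recurrence, and uses a generator of $\F_q^*$ to make the divisions fast.

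\paragraph{Our main contribution.} We show that the extra factor need not arise. Orthogonality survives scaling $u$ and $v$ separately, so we may arrange that
\[
u_1\in\{0,1\}\qquad\text{and}\qquad v_t\in\{0,1\}.
\]
Every nonempty prefix of $u$ contains $u_1$, and every nonempty suffix of $v$ contains $v_t$. Hence each intermediate stage has only $4q^{t-1}\le 4K$ triples from the outset. The second stage, the case distinction and the level-by-level count all disappear; see Table~\ref{tab:proofs}. This proves the theorem at full strength, for every prime power $q$ and every $t\ge2$ (Theorem~\ref{thm:main}). The proof uses no lemma and no outside result. Since the coordinates of $v$ now vary independently, we can also restrict one of them, and this removes the cost in time of rounding $k$ up to $K$ (Section~\ref{sec:round}).

\subsection{Related Work}

The closest work is \cite{FNNT22} itself. The scheme, the estimator and the public coin protocol are theirs, and our counters hold the same kind of partial sums as their table. What we add is the normalization, which we have not seen used for this problem. We do not treat their hybrid scheme.

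Park, Nam and Lee \cite[Appendix C and Remark 4]{PNL24} observe that the estimator of a scheme built on a difference set is a circular convolution, and that projective spaces have this structure by Singer's theorem \cite{Sin38}. With a fast Fourier transform this gives $O(K\log K)$ arithmetic operations, which is better than $O(Ktq)$ for large $q$. That route is quick to state, but it rests on Singer's theorem, on constructing the cycle, and on a fast convolution algorithm. It also needs a rounding analysis or an exact transform if the counts are to be exact. None of these is needed here.

The sums $Y(v)$ also determine the weights of a linear code. In that setting Bouyukliev, Bouyuklieva, Maruta and Piperkov \cite{BBMP18} gave an earlier algorithm, based on a generalized Walsh--Hadamard transform. Perles and Weinstein \cite[Theorem 2]{PW26} handle incidences between subspaces of any two dimensions by recursive Fourier transforms, with bounds stated for fixed $q$.

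Our error calculation is the standard one for the ``pure'' protocols of Wang, Blocki, Li and Jha \cite{WBLJ17}. See \cite{PNL24,PS26} for its use with general block designs.

\section{Preliminaries}

Throughout, $\eps>0$, $q$ is a prime power, $t\ge2$, and $\langle u,v\rangle=\sum_i u_iv_i$ for $u,v\in\F_q^t$.

\begin{definition}
A \emph{point} is a nonzero vector of $\F_q^t$, considered up to multiplication by a nonzero scalar. Its \emph{canonical} representative is the one whose first nonzero coordinate is $1$.
\end{definition}

In particular, a canonical vector $u$ has $u_1\in\{0,1\}$. A linear subspace of dimension $d$ contains $K_d=(q^d-1)/(q-1)$ points, and we write $K=K_t$. Note that $q^{t-1}\le K<2q^{t-1}$. If $k\ge2$ and $t$ is least with $K_t\ge k$, then
\begin{equation}\label{eq:round}
q^{t-2}\le K_{t-1}<k\qquad\text{and}\qquad K=qK_{t-1}+1\le qk .
\end{equation}

We use the unit-cost model, as in \cite{FNNT22}. A field element, an array address, a count up to $n$, or a coordinate of $\tilde x$ occupies one word, and arithmetic takes constant time. Of the field operations, we assume only addition and multiplication.

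\section{\pg{} description and analysis}

The $k\le K$ inputs are assigned to distinct points. For a point $v$, let $S(v)$ be the set of points $u$ with $\langle u,v\rangle=0$. Put $\cs=K_{t-1}$ and $\ci=K_{t-2}$.

\begin{claim}\label{clm:sizes}
For distinct points $v,v'$ we have $|S(v)|=\cs$ and $|S(v)\cap S(v')|=\ci$.
\end{claim}
\begin{proof}
The vectors $v,v'$ are linearly independent, so the two sets are cut out by one and by two independent linear equations, respectively.
\end{proof}

Let $\gamma=e^\eps-1$ and $p=1/(\gamma\cs+K)$. A user with input $v$ sends each point of $S(v)$ with probability $e^\eps p$, and each other point with probability $p$. Only these two probabilities occur, so the scheme is $\eps$-differentially private. A point is sent as the lexicographic rank of its canonical vector, which takes $\lceil\log_2K\rceil$ bits. In $O(n+K)$ time the server tallies the number $y_u$ of messages equal to each canonical vector $u$.

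By Claim~\ref{clm:sizes}, a user's message lies in $S(v)$ with probability
\[
p_1=pe^\eps\cs\quad\text{if the input is $v$},\qquad
p_0=p(\gamma\ci+\cs)\quad\text{otherwise}.
\]
Hence the server's estimate
\begin{equation}\label{eq:est}
\tilde x_v=\frac{Y(v)-np_0}{p_1-p_0},\qquad\text{where}\quad Y(v)=\sum_{u:\,\langle u,v\rangle=0}y_u ,
\end{equation}
is unbiased. We first bound its error.

\begin{lemma}\label{lem:var}
For every real $r\ge q$ with $r\ci\le\cs$,
\[
\E\|x-\tilde x\|_2^2\le n\cdot\frac{e^\eps r^2+(k-1)(\gamma+r)^2}{\gamma^2(r-1)} .
\]
If $r=e^\eps+1$ meets these conditions, then $\frac1k\E\|x-\tilde x\|_2^2\le\frac nk+\frac{4ne^\eps}{(e^\eps-1)^2}$.
\end{lemma}

Since $\cs=q\ci+1$, one may always take $r=q$. For $t\ge3$ one may also take $r=\cs/\ci$, which gives the bound of \cite{FNNT22}.

\begin{proof}
Each $Y(v)$ is a sum of independent indicators. So each user adds $V_1$ to the variance of one coordinate of $\tilde x$ and $V_0$ to that of the other $k-1$, where $V_i=p_i(1-p_i)/(p_1-p_0)^2$. Let $\Delta=\cs-\ci=q^{t-2}$. From $K-\cs=q\Delta$ we get
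\[
p_1-p_0=p\gamma\Delta,\qquad 1-p_1=pq\Delta,\qquad 1-p_0=p(\gamma+q)\Delta .
\]
Using $q\le r$ and $\ci\le\cs/r$,
\[
V_1=\frac{e^\eps q\,\cs}{\gamma^2\Delta}\le\frac{e^\eps r^2}{\gamma^2(r-1)},
\qquad
V_0=\frac{(\gamma+q)(\gamma\ci+\cs)}{\gamma^2\Delta}\le\frac{(\gamma+r)^2}{\gamma^2(r-1)} .
\]
At $r=e^\eps+1$ these two bounds equal $1+4e^\eps/\gamma^2$ and $4e^\eps/\gamma^2$.
\end{proof}

We now come to the main theorem.

\begin{theorem}[\cite{FNNT22}]\label{thm:main}
Given $y$, the \pg{} estimate $\tilde x$ can be computed in $O(Ktq)$ time and $O(K)$ memory. These bounds are $O(ktq)$ and $O(k)$ when $k=K$. Each is larger by a factor of at most $q$ when $t$ is least with $K\ge k$.
\end{theorem}

\begin{proof}
By \eqref{eq:est} it suffices to compute $Y(v)$ for every input $v$. Scaling $v$ does not change $Y(v)$, so we take $v_t\in\{0,1\}$.

A \emph{token} is a tuple $(w_1,\dots,w_t;z)$ of field elements. Start with one token $(u;0)$ for each message $u$. In rounds $j=t,t-1,\dots,2$, replace every token according to the rule
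\begin{equation}\label{eq:rule}
(w_1,\dots,w_j,\dots,w_t;\ z)\ \longrightarrow\ (w_1,\dots,b,\dots,w_t;\ z+w_jb),
\end{equation}
making one new token for each $b\in\{0,1\}$ if $j=t$, and for each $b\in\F_q$ otherwise. By induction, after round $j$ a message $u$ has become the tokens
\begin{equation}\label{eq:inv}
(u_1,\dots,u_{j-1},v_j,\dots,v_t;\ u_jv_j+\dots+u_tv_t),
\end{equation}
one for each $(v_j,\dots,v_t)\in\F_q^{t-j}\times\{0,1\}$. Let $N$ give the multiplicity of each token after round $2$. A message $u$ has $u_1\in\{0,1\}$, and it is orthogonal to $v$ exactly when $u_2v_2+\dots+u_tv_t=-u_1v_1$. Therefore
\begin{equation}\label{eq:read}
Y(v)=N(0,v_2,\dots,v_t;\ 0)+N(1,v_2,\dots,v_t;\ -v_1).
\end{equation}

For the cost, observe that every token \eqref{eq:inv} lies in the box
\[
\{0,1\}\times\F_q^{t-2}\times\{0,1\}\times\F_q ,
\]
which has $4q^{t-1}\le4K$ cells. We store only multiplicities, which are at most $n$, in an old and a new array indexed by this box. Round $t$ fills an array from $y$ in $O(Kt)$ time. Each later round clears the new array and adds every old cell to the $q$ new cells named by \eqref{eq:rule}. Each of their addresses differs from the old address in at most two digits, so it is found in constant time, and the round costs $O(Kq)$. Finally, each input $v$ costs $O(q+t)$: if $v_t\ne0$, find $v_t^{-1}$ by trying all field elements and scale $v$; then apply \eqref{eq:read}. In total this is $O(Ktq)$ time and $O(K)$ memory. The statement about rounding follows from \eqref{eq:round}.
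\end{proof}

\section{General universe sizes: rounding up without losing time}\label{sec:round}

Privacy and Lemma~\ref{lem:var} do not depend on which $k$ points serve as inputs. Taking them from a small box sharpens the last sentence of Theorem~\ref{thm:main}.

\begin{corollary}
Let $k\ge2$, and let $t$ be least with $K\ge k$. The inputs can be assigned to points so that $\tilde x$ is computed from $y$ in $O(ktq)$ time and $O(K)$ memory.
\end{corollary}

\begin{proof}
If $k>q^{t-1}$, then $K<2k$ and Theorem~\ref{thm:main} suffices. Otherwise choose $B\subseteq\F_q$ of size $\lceil k/q^{t-2}\rceil$. By \eqref{eq:round}, $k\le q^{t-2}|B|<2k$. The vectors in $\F_q^{t-2}\times B\times\{1\}$ represent distinct points, and we use $k$ of them as inputs.

Run the same algorithm, allowing only $b=1$ in round $t$ and, if $t\ge3$, only $b\in B$ in round $t-1$. All tokens \eqref{eq:inv} that involve an input $v$ are still produced, so \eqref{eq:read} holds for every input. Round $t$ costs $O(Kt)=O(ktq)$ and leaves an array of $2q^{t-1}$ cells. Round $t-1$ costs $O(q^{t-1}|B|)=O(kq)$. From then on the arrays have $2q^{t-2}|B|<4k$ cells, so each further round costs $O(kq)$. Reading off the answers costs $O(kt)$.
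\end{proof}

By \eqref{eq:round}, $t=O(\log k)$. For $q=\Theta(e^\eps)$, the total server time is therefore $O(n+ke^\eps\log k)$ for every $k\ge2$.

\appendix

\section{Communication with public coins}

For completeness we verify the public coin protocol of \cite{FNNT22}. As there, choose $t$ with $k\le q^{t-1}$ and use only inputs with $v_t\ne0$. Write a canonical message as $(w,a)$, with $w\in\F_q^{t-1}$ and $a\in\F_q$.

The distribution of $w$ does not depend on the input $v$. Indeed, $w=0$ forces $a=1$, and this message is not orthogonal to $v$, so $w=0$ has probability $p$. Any other possible $w$ is canonical and has $q$ completions, exactly one of which is orthogonal to $v$. Its probability is thus $p(e^\eps+q-1)$.

So each user's $w$ can be drawn from public coins, and the user need only send $a$, drawn from its conditional distribution given $w$ and $v$. The pair $(w,a)$ is distributed as a \pg{} message, so Lemma~\ref{lem:var} and Theorem~\ref{thm:main} apply. Conditioning on $w$ divides the message probabilities by a number independent of $v$, so $\eps$-differential privacy holds for every outcome of the public coins. The user sends $\lceil\log_2q\rceil$ bits, which is $\eps\log_2e+O(1)$ when $q=\Theta(e^\eps)$.

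\end{document}
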